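\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[round,sectionbib]{natbib}
\renewcommand{\bibname}{References}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Goods}{\mathbb{G}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\marg}{\mathit{marg}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\neigh}{\mathit{Neigh}}
\newcommand{\sv}{\phi}
\newcommand{\tuple}[1]{\langle#1\rangle}

\begin{document}

\title{The Shapley Value in Allocation Problems: Separability and Bounds from a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an allocation game, a coalition is worth the largest total value of the indivisible goods that its members can be assigned, at most $k$ goods each. Lupia, Mendicelli, Ribichini, Scarcello and Schaerf gave two main tools for computing the Shapley value of these games. Their separability theorem splits an instance into two disjoint ones whenever the worths of a coalition and of its complement add up to the worth of all agents. Their bounds enclose the Shapley value of an agent between two sums over the subsets of its neighbors.

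We give short, self-contained proofs of the separability theorem and of the bounds. Both follow from one inequality, which we prove by exchanging two allocations on one maximal set. The argument needs no decomposition into alternating paths, no duality, and no earlier structural result on matchings or convex games. As in the original work, the running time for evaluating the bounds relies on a standard matching algorithm.
\end{abstract}

\section{Introduction}

\subsection{Coalitional Games}

A coalitional game $\tuple{N,v}$ specifies a worth $v(C)$ for every subset $C$ of a set $N$ of $n$ agents, with $v(\emptyset)=0$. The \emph{Shapley value} \citep{shapley53} divides $v(N)$ by letting the agents arrive in a uniformly random order and paying each one the expected increase in worth caused by its arrival. If $P_i$ is the set of agents that precede $i$, then
\begin{equation}\label{eq:shapley}
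\sv_i(v)=\mathbb{E}\big[\,v(P_i\cup\{i\})-v(P_i)\,\big].
\end{equation}
This is the usual weighted sum over coalitions, since for $C\subseteq N\setminus\{i\}$ we have
\begin{equation}\label{eq:prob}
\Pr[P_i=C]=\frac{|C|!\,(n-1-|C|)!}{n!}.
\end{equation}

\subsection{Allocation Games}

Allocation games model fair division with monetary compensation \citep{moulin92,gs14}. Computing their Shapley value is \#P-hard \citep{gs14}. To handle the large instances that arise in the Italian research assessment program, \citet{lupia17} proved two main results: \emph{separability} (their Theorem~3) and \emph{lower and upper bounds} based on neighborhoods (their Theorem~6).

Each of their proofs imports a fact about matchings. For separability, one must know that the goods of an optimal allocation for a coalition also suffice for all its subcoalitions. This step is argued by contradiction from Theorem~4.4 of \citet{gs14}, and the proof is then completed by a separate modularity theorem. For the bounds, one must know that the game is submodular, that is, that marginal contributions do not increase as the coalition grows.

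Both facts have classical roots. \citet{shapley62} showed that, in an assignment problem, two vertices on the same side are substitutes and two vertices on opposite sides are complements. The first statement is submodularity. It was proved again by \citet{br16}, and more simply by \citet{kulik19}. A standard method for inequalities of this kind is to break the union of two matchings into paths and cycles, examine the possible types of component, and redistribute the edges accordingly \citep[see, e.g.,][]{st14}.

The shortest route to separability that we can assemble from the literature has three steps. One proves submodularity. One then splits the worth function by the decomposition criterion for convex games \citep{shapley71}, applied to its negative; see also \citet{cunningham83}. Finally, one uses a second matching statement, such as complementarity, to split the goods.

\subsection{Contribution}

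We replace these steps by one exchange (Lemma~\ref{lem:exchange}) and one chain of inequalities. The exchange is performed on any maximal set that satisfies a certain inclusion. The inclusion makes one of the resulting allocations feasible, and maximality makes the other feasible, so there are no components to classify. The chain splits the goods and the worth function together (Theorem~\ref{thm:separability}), and modularity becomes a corollary. The same exchange also gives the bounds, by taking an expectation (Theorem~\ref{thm:bounds}).

Our contribution lies in the proofs. The theorems are those of \citet{lupia17}, and the inequality of Lemma~\ref{lem:exchange} can also be obtained by summing instances of the two inequalities of \citet{shapley62}. The idea of taking a maximal set is borrowed from the Knaster--Tarski proof \citep{knaster28} of the mapping theorem of \citet{banach24}, a close relative of the matching theorem of \citet{md58}. None of these results is assumed below.

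\section{Preliminaries}

An \emph{allocation scenario} $\A=\tuple{N,\Goods,\Omega,\val,k}$ has finite sets $N$ of agents and $\Goods$ of goods. Each good $g$ has a value $\val(g)\ge 0$. Agent $i$ may receive up to $k\geq 1$ goods from the set $\Omega(i)\subseteq\Goods$, and no good may be assigned twice. Two distinct agents $i,j$ are \emph{neighbors} if $\Omega(i)\cap\Omega(j)\neq\emptyset$, and $\neigh(i)$ is the set of neighbors of $i$.

As is customary, we give every agent $k$ \emph{slots}, and we write $[C]=C\times\{1,\dots,k\}$ for the slots of a coalition $C$. An \emph{allocation for $C$} is then an injective partial map $\alpha$ from $[C]$ to $\Goods$ that fills the slots of each agent $i$ only with goods from $\Omega(i)$. All slots of $[N]$ on which $\alpha$ is undefined are called \emph{empty}. For a set $K$ of slots, $\alpha(K)$ is the set of goods placed in $K$. The value $\val(\alpha)$ is the total value of the goods placed.

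For $S\subseteq\Goods$, let $\opt_S(C)$ be the largest value of an allocation for $C$ that uses only goods in $S$, and let $\opt=\opt_{\Goods}$. The \emph{allocation game} of $\A$ is $\tuple{N,\opt}$. Keeping only the agents in $Z$ and the goods in $S$ gives a \emph{restricted scenario} $\A[Z,S]$, whose game is $\tuple{Z,\opt_S}$. We write
\[
\marg_i(C)=\opt(C\cup\{i\})-\opt(C),\qquad
\loss_S(C)=\opt(C)-\opt_S(C)\ \ge 0.
\]

\begin{example}\label{ex:running}
Let $k=1$, let the goods $g_1,g_2,g_3$ have values $3,2,1$, and let $\Omega(a_1)=\{g_1,g_2\}$, $\Omega(a_2)=\{g_1,g_3\}$ and $\Omega(a_3)=\{g_3\}$. We list the contents of the slots of $a_1,a_2,a_3$ in this order. The allocation $(g_2,g_1,g_3)$ shows that $\opt(N)=6$. We also have $\opt(\{a_1,a_2\})=5$ and $\opt(\{a_3\})=1$. \hfill$\lhd$
\end{example}

\section{Properties for Decomposing Instances}

The following lemma says that a group $X$ of newcomers contributes at least as much when it finds fewer agents and more goods.

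\begin{lemma}[Exchange]\label{lem:exchange}
Let $C\subseteq B\subseteq N$, $X\subseteq N\setminus B$ and $S\subseteq\Goods$. Then
\[
\opt_S(B\cup X)-\opt_S(B)\ \le\ \opt(C\cup X)-\opt(C).
\]
\end{lemma}

\begin{proof}
Let $\alpha$ attain $\opt_S(B\cup X)$ and let $\beta$ attain $\opt(C)$. Choose an inclusion-maximal set $K$ of slots such that
\[
[X]\subseteq K\subseteq[C\cup X]\qquad\text{and}\qquad\beta(K)\subseteq\alpha(K).
\]
Such a set exists because $\beta([X])=\emptyset$. Exchange the two allocations on $K$, empty slots included:
\[
\alpha'=\begin{cases}\beta&\text{on }K,\\ \alpha&\text{elsewhere,}\end{cases}
\qquad\qquad
\beta'=\begin{cases}\alpha&\text{on }K,\\ \beta&\text{elsewhere.}\end{cases}
\]

Since $\beta(K)\subseteq\alpha(K)$, the map $\alpha'$ repeats no good and uses only goods in $S$. It fills only slots of $B$, because $[X]\subseteq K$ and $C\subseteq B$. Hence $\val(\alpha')\le\opt_S(B)$.

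The map $\beta'$ repeats no good either. Otherwise $\beta(s)\in\alpha(K)$ for some slot $s\in[C]\setminus K$, and we could add $s$ to $K$. It fills only slots of $C\cup X$, because $K\subseteq[C\cup X]$. Hence $\val(\beta')\le\opt(C\cup X)$.

The exchange preserves the sum of the two values, so
\[
\opt_S(B\cup X)+\opt(C)=\val(\alpha')+\val(\beta')\le\opt_S(B)+\opt(C\cup X),
\]
as required. \qed
\end{proof}

We use two special cases. Taking $B=C$ and $X=D\setminus C$ gives
\begin{equation}\label{eq:loss}
\loss_S(C)\le\loss_S(D)\qquad\text{for } C\subseteq D\subseteq N.
\end{equation}
Taking $S=\Goods$ and $X=\{i\}$ gives
\begin{equation}\label{eq:marg}
\marg_i(B)\le\marg_i(C)\qquad\text{for } C\subseteq B\subseteq N\setminus\{i\}.
\end{equation}

The first of these yields Theorem~3 of \citet{lupia17}. We state it with the two disjoint scenarios made explicit, as they are in the original proof.

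\begin{theorem}[Separability]\label{thm:separability}
Let $Z\subseteq N$ and $\bar Z=N\setminus Z$ satisfy $\opt(Z)+\opt(\bar Z)\le\opt(N)$. Take any optimal allocation $\pi$ for $N$, and let $S=\pi([Z])$ and $\bar S=\Goods\setminus S$. Then
\begin{equation}\label{eq:split}
\opt(C)=\opt_S(C\cap Z)+\opt_{\bar S}(C\cap\bar Z)\qquad\text{for all }C\subseteq N.
\end{equation}
Moreover, every agent has the same Shapley value in $\A$ as in whichever of the disjoint scenarios $\A[Z,S]$ and $\A[\bar Z,\bar S]$ contains it.
\end{theorem}

\begin{proof}
Let $w(C)$ be the right-hand side of~\eqref{eq:split}. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
0\ \le\ \opt(C)-w(C)\ &\le\ \loss_S(C\cap Z)+\loss_{\bar S}(C\cap\bar Z)\\
&\le\ \loss_S(Z)+\loss_{\bar S}(\bar Z)\\
&\le\ \opt(Z)+\opt(\bar Z)-\opt(N).
\end{aligned}
\end{equation}
The first inequality holds because allocations of disjoint sets of goods to disjoint coalitions can be joined. The second holds because an allocation for $C$ splits into allocations for $C\cap Z$ and $C\cap\bar Z$. The third is~\eqref{eq:loss}. The fourth holds because the two parts of $\pi$ show that $w(N)\ge\opt(N)$. The last line is at most $0$ by hypothesis, which proves~\eqref{eq:split}.

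Now let $i\in Z$; the other case is symmetric. By~\eqref{eq:split}, the contribution of $i$ to $P_i$ in $\A$ equals its contribution to $P_i\cap Z$ in $\A[Z,S]$. A uniformly random order of $N$ induces a uniformly random order of $Z$, so the two Shapley values agree by~\eqref{eq:shapley}. \qed
\end{proof}

For $C\subseteq Z$, equation~\eqref{eq:split} reads $\opt(C)=\opt_S(C)$, and likewise for $\bar Z$. Thus the conclusion about Shapley values also holds if we restrict only the agents and leave all goods available to both sides. In particular we recover Theorem~1 of \citet{lupia17}.

\begin{corollary}[Modularity]
If no agent in $Z$ has a neighbor in $\bar Z$, then every agent has the same Shapley value in $\A$ as in whichever of $\A[Z,\Goods]$ and $\A[\bar Z,\Goods]$ contains it.
\end{corollary}

\begin{proof}
Optimal allocations for $Z$ and $\bar Z$ use disjoint sets of goods. Joining them gives $\opt(Z)+\opt(\bar Z)\le\opt(N)$, so Theorem~\ref{thm:separability} applies. \qed
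\end{proof}

\begin{example}
In Example~\ref{ex:running}, take $C=\{a_1\}$, $B=\{a_1,a_3\}$, $X=\{a_2\}$ and $S=\Goods$ in Lemma~\ref{lem:exchange}. Then $\alpha=(g_2,g_1,g_3)$ and $\beta=(g_1,-,-)$. The set $K$ consists of the slots of $a_1$ and $a_2$, and the exchange gives $\alpha'=(g_1,-,g_3)$ and $\beta'=(g_2,g_1,-)$.

Theorem~\ref{thm:separability} applies to $Z=\{a_1,a_2\}$, although $a_2$ and $a_3$ are neighbors. It reserves $g_1,g_2$ for $Z$ and $g_3$ for $a_3$, and the Shapley values are $5/2$, $5/2$ and $1$. \hfill$\lhd$
\end{example}

\section{Neighborhood Bounds for the Shapley Value}

Fix an agent $i$. Let $R=N\setminus(\neigh(i)\cup\{i\})$, $d=|\neigh(i)|$ and $l=|R|$. Algorithm~1 of \citet{lupia17} returns the two sums
\[
LB_i=\sum_{Q\subseteq\neigh(i)}y(Q)\,\marg_i(Q\cup R),\qquad
UB_i=\sum_{Q\subseteq\neigh(i)}y(Q)\,\marg_i(Q),
\]
where
\[
y(Q)=\sum_{h=0}^{l}\binom{l}{h}\frac{(l-h+|Q|)!\,(d-|Q|+h)!}{n!}.
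\]

The next statement is their Theorem~6. Its original time bound, $O(2^dn^3)$, charges $O(n^3)$ for each optimal allocation and leaves the dependence on $k$ and on the number of goods implicit. We make this dependence explicit. Arithmetic operations have unit cost, and $L=n+|\Goods|+\sum_j|\Omega(j)|$ is the size of the input.

\begin{theorem}[Bounds]\label{thm:bounds}
For every agent $i$, we have $LB_i\le\sv_i(\opt)\le UB_i$. Both bounds can be computed in time $O(L+2^d(kn)^3)$. For fixed $k$, this is $O(2^dn^3)$ plus time linear in the input.
\end{theorem}

\begin{proof}
Let $Q_i=P_i\cap\neigh(i)$. By~\eqref{eq:prob}, the term of index $h$ in $y(Q)$ is the probability that $Q_i=Q$ and exactly $h$ agents of $R$ follow $i$. Hence $y(Q)=\Pr[Q_i=Q]$. Since $Q_i\subseteq P_i\subseteq Q_i\cup R$, inequality~\eqref{eq:marg} gives
\[
\marg_i(Q_i\cup R)\ \le\ \marg_i(P_i)\ \le\ \marg_i(Q_i).
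\]
The expectations of these three quantities are $LB_i$, $\sv_i(\opt)$ and $UB_i$.

For the running time, put $r=kn$. In time $O(L)$, find $\neigh(i)$ and then, by linear-time selection, keep only the $r$ most valuable goods of each longer list $\Omega(j)$. This preserves $\opt$: if an agent holds a good discarded from its list, then one of its $r$ retained goods is unassigned and can replace it without loss. Give each slot a private good of value $0$. Each evaluation of $\opt$ is now an assignment problem with at most $r$ slots and $m\le r(r+1)$ edges. In a bipartite graph with $m$ edges and at most $r$ vertices on the smaller side, the Hungarian method finds an optimal matching covering that side, if one exists, in time $O(mr+r^2\log r)$ \citep{rt12}. Here this is $O(r^3)$. The two sums need at most $4\cdot2^d$ evaluations of $\opt$, and each weight $y(Q)$ takes $O(n)$ operations. \qed
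\end{proof}

The set $Q_i$ depends only on the order induced on $\neigh(i)\cup\{i\}$. Applying~\eqref{eq:prob} to these $d+1$ agents shows that the weight is simply $y(Q)=|Q|!\,(d-|Q|)!/(d+1)!$.

\section{Conclusions}

Separability, modularity and the neighborhood bounds all follow from one exchange of two allocations on a maximal set of slots.

The proofs give two further facts at no extra cost. First, the exchange never moves a good to a different slot. Lemma~\ref{lem:exchange}, Theorem~\ref{thm:separability} and the inequalities of Theorem~\ref{thm:bounds} therefore remain valid when each agent has its own capacity and its own additive values for the goods. Second, the chain~\eqref{eq:chain} holds for every coalition $Z$, and it places $\opt(C)-w(C)$ in the interval $[0,\Delta]$, where $\Delta=\opt(Z)+\opt(\bar Z)-\opt(N)$. So splitting a scenario along an arbitrary $Z$, with the goods divided as in Theorem~\ref{thm:separability}, changes each marginal contribution, and hence each Shapley value, by at most $\Delta$.

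\end{document}
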